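# A square-root barrier for objective-independent linear relaxations of the precedence-constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how well the precedence-constrained knapsack polytope can be approximated by a linear system of limited size. The system may use extra variables and may depend arbitrarily on the order, the weights and the capacity, but not on the objective. Its integrality gap is measured over nonnegative objectives. A known argument gives polynomial size and gap $O(\sqrt n)$ for $n$ items. We prove that the exponent $1/2$ is optimal. For fixed $0<\varepsilon<1/2$ and large $n$, the number of inequalities needed in the worst case for gap $n^{1/2-\varepsilon}$ lies between $\exp(n^{\varepsilon/20})$ and $\exp(n^{3\varepsilon})$. The lower bound is unconditional, and it is witnessed by facet-defining, sequentially lifted minimal cover inequalities. For the special case of the densest $k$-subgraph polytope on $m$ vertices, we show that the best gap of such a system of polynomial size is $\min\{k,m/k\}$, up to a polylogarithmic factor.

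*Keywords:* Knapsack problem; Precedence constraints; Lifted cover inequality; Extended formulation; Integrality gap

## 1. Introduction

This paper studies linear relaxations of the precedence-constrained knapsack problem. An instance consists of a set $N$ of $n$ items, a partial order $\preceq$ on $N$, nonnegative integer weights $a_i$ and a capacity $b$. Given profits $w_i$, the problem is

$$
\begin{aligned}
\text{(PK)}\quad \max\ & \sum_{i\in N} w_i x_i\\
\text{s.t. } & \sum_{i\in N} a_i x_i\le b,\\
& x_i\ge x_l \quad\text{if } i\preceq l,\\
& x\in\{0,1\}^N .
\end{aligned}
$$

These constraints occur as a substructure of larger integer programs. One therefore wants a linear description that is strong for all objectives at once. Without precedence constraints, Bienstock [6] gave a relaxation of polynomial size with gap $1+\varepsilon$ for every fixed $\varepsilon>0$.

Boyd [8] extended cover inequalities to (PK), and Johnson et al. [16] treated the case arising from the quadratic knapsack problem. Park and Park [20] introduced induced covers and lifted the predecessors of a cover by a combinatorial method, called Procedure A. They proposed a heuristic for the remaining variables, whose exact lifting van de Leensel et al. [19] proved strongly NP-hard. Boland et al. [7] found further facets. These results leave open how strong a linear description of manageable size can be.

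We answer this question for relaxations that do not depend on the objective, with the gap measured over nonnegative objectives.

* For fixed $0<\varepsilon<1/2$ and large $n$, there is an instance on which every relaxation with at most $\exp(n^{\varepsilon/20})$ inequalities violates some lifted cover facet by a factor $n^{1/2-\varepsilon}$ (Theorem 6.3). The order has two levels, and the weights are bounded in terms of $\varepsilon$. The exponent $1/2$ is optimal, and the size bound is optimal apart from the constant $1/20$.
* For the densest $k$-subgraph polytope on $m$ vertices, every relaxation with $s$ inequalities has gap $\Omega(\min\{k,m/k\}/\ln^6(sm))$ (Theorem 7.2). The standard relaxation with one additional inequality has gap $O(\min\{k,m/k\})$.

The earlier gap results for these problems concern particular relaxations. Kolliopoulos and Steiner [17] analyzed the standard relaxation of (PK). Bhaskara et al. [5] and Chlamtáč and Manurangsi [13] proved polynomial gaps for hierarchies applied to dense subgraph problems. Bounds for arbitrary relaxations are known for other problems. They include polynomial gaps for an encoding of the clique problem with objectives of both signs [9, 10], constant gaps for constraint satisfaction [12, 18], and arbitrarily large constant gaps for stable set polytopes [2]. We know of no earlier superconstant bound for arbitrary polynomial-size relaxations of (PK).

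Our proof reweights a random feasible solution by a signed density. This is a primal form of the hyperplane separation bound (see [21]), and the density is a first-order version of pseudo-calibration [1, 11]. Separating slack functions by their means and bounding their low-order correlations follows Chan et al. [12]. Matching local marginals on an expanding set system is familiar from hierarchy bounds such as [3]. The step that gives the optimal exponent is a one-sided estimate, which allows the reweighting to raise selected coordinates from about $n^{-1/2}$ to $n^{-O(\varepsilon)}$.

Section 2 fixes the notation, and Section 3 records what small relaxations can achieve. Section 4 gives a general method for finding a bad point in a relaxation. Section 5 constructs the instances and their lifted cover inequalities, and Section 6 proves the main theorem. Section 7 treats the quadratic case. Section 8 contains concluding remarks.

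## 2. Notations and definitions

As in [20], $R(i)$ is the set of strict predecessors of $i$. For $U\subseteq N$, let $R(U)=\bigcup_{i\in U}R(i)$ and $T(U)=U\cup R(U)$. We write $x(U)=\sum_{i\in U}x_i$, and $x^U$ is the characteristic vector of $U$. A set $I$ is an *ideal* if $T(I)=I$, and it is *feasible* if also $a(I)\le b$. Let $P$ be the convex hull of the characteristic vectors of the feasible ideals. We assume $a(T(i))\le b$ for every $i$, so that $P$ is full-dimensional.

A *relaxation* is a set $Q\supseteq P$ that is the projection of the solution set of a finite system of linear inequalities and equations in variables $(x,y)$. Its *size* is the number of inequalities. The coefficients are arbitrary real numbers, and the system need not be efficiently computable. The *gap* of $Q$ is the least $\rho$ such that

$$\max_{x\in Q} wx\le\rho\,\max_{x\in P} wx\qquad\text{for all } w\ge0 .$$

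A set $C$ of pairwise incomparable items is an *induced cover* if $a(T(C))>b$. It is a *minimal induced cover* (MIC) if no proper subset is an induced cover. Its inequality is $x(C)\le|C|-1$.

We need exact sequential lifting only when $R(C)=\emptyset$. List the items outside $C$ so that predecessors come first. The coefficient $\alpha_i$ of the next item $i$ is $|C|-1$ minus the maximum of the current left-hand side over the feasible ideals that contain $i$ and no later item. Deleting $i$ from such an ideal keeps it feasible, so $\alpha_i\ge0$. If $C$ is an MIC, the final inequality defines a facet of $P$. Indeed, the sets $C\setminus\{c\}$ for $c\in C$, together with one maximizer from each step, give $n$ linearly independent tight points.

For a random variable $f$ and an even integer $K$, let $\|f\|_K=(\mathbb E f^K)^{1/K}$. For a vector $c$, the Euclidean and maximum norms are written $|c|_2$ and $|c|_\infty$. A *$p$-random subset* of a set contains each element independently with probability $p$.

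## 3. Small relaxations

Both propositions in this section are direct applications of known methods. The first shows that lifting the predecessors of a cover never requires a large system when the weights are small.

**Proposition 3.1.** *Every instance has a relaxation of size polynomial in $n$ and $a(N)$ that satisfies all inequalities produced by Procedure A of* [20], *for all induced covers and lifting orders.*

**Proof.** We may assume $a(N)>b$. By Valiant's polynomial-size monotone formulas for majority [22], the condition $\sum a_ix_i\le b$ has a formula $\phi$ of size polynomial in $a(N)$, built from $\wedge$, $\vee$ and the literals $\neg x_i$. Let $O$ be the convex hull of all ideals, which is described by the precedence constraints and the bounds.

Following Fiorini et al. [15], replace $\neg x_i$ by the face $O\cap\{x_i=0\}$, replace $\wedge$ by intersection, and replace $\vee$ by the convex hull of the union. By [15, Propositions 2 and 3], the resulting polytope contains $P$ and has a description of size $O(n^2|\phi|)$.

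By [20, Proposition 5.1], an inequality obtained from $C$ by Procedure A holds for every ideal that does not contain $T(C)$. Hence it holds on $O\cap\{x_i=0\}$ for every $i\in T(C)$. By induction, it holds on the polytope of every subformula that is false at $x^{T(C)}$. This includes $\phi$ itself. $\square$

The next proposition adapts an argument of Feige and Jozeph [14], used for stable sets in [2].

**Proposition 3.2.** *Let $1\le h\le n$ be an integer. Every instance with at most $n$ items has a relaxation of size at most $(n+1)^h+2n$ and gap at most $3\sqrt{n/h}$.*

**Proof.** Call $U$ *light* if $a(T(U))\le b$, and put $t=\lceil\sqrt{n/h}\rceil$. Take a maximal family of disjoint light sets of cardinality $th$. Let $N'$ be the set of items outside these sets. A feasible ideal has fewer than $th$ items in $N'$, so these items can be partitioned into $t$ light sets of cardinality at most $h$, some possibly empty. Thus the system

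$$0\le x\le1,\qquad x|_{N'}=\sum_U\lambda_Ux^U,\qquad \sum_U\lambda_U=t,\qquad\lambda\ge0$$

defines a relaxation, where $U$ ranges over the light subsets of $N'$ with $|U|\le h$. For $w\ge0$, the profit of a light set is at most the integer optimum. The gap is therefore at most $n/(th)+t\le3\sqrt{n/h}$. $\square$

## 4. Finding a bad point in a relaxation

In the following lemma, $X$ is a random solution and $\psi_i$ is a perturbation that increases the mean of $X_i$. It is important that $\psi_i$ may take very large positive values, provided that it is bounded below by $-1$.

**Lemma 4.1.** *Let $\emptyset\ne F\subseteq N$, and let $X\in\{0,1\}^N$ and $\psi\in\mathbb R^F$ be random vectors on a common finite probability space. Let $s\ge1$ be an integer, $K\ge2$ an even integer, $M\ge1$, $\sigma\ge2$ and $0<\pi\le1$. Suppose that the following hold.*

(a) *For all $i\in F$, we have $-1\le\psi_i\le M$, $\mathbb E\psi_i=0$ and $\mathbb E[\psi_iX_i]=\pi$. For distinct $i,l\in F$, we have $\mathbb E[\psi_iX_l]=0$.*

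(b) *$\|\sum_{i\in F}c_i\psi_i\|_K\le\max\{\sigma|c|_2,\sigma^2\}$ for all $c\in[-1,1]^F$.*

(c) *$\Pr[X\notin P]\le e^{-K}$ and $e^K\ge10sM|F|/\pi$.*

*Let $Q$ be a relaxation of size at most $s$, and let $W$ be a $p$-random subset of $F$, where $p\le\sigma^{-2}$. With probability at least $9/10$, there is $x\in Q$ with*

$$x(W)\ge\frac{\pi|W|}{20K}.$$

**Proof.** We may assume that there are exactly $s$ inequalities. Let $X'=X$ if $X\in P$, and $X'=0$ otherwise. For each outcome choose $Y$ such that $(X',Y)$ satisfies the system defining $Q$. The slack of each inequality is then a nonnegative random variable $v$. Call $v$ *spread* if $\mathbb Ev\ge e^{-K}\max v>0$.

Let $W_i$ be the indicator of $i\in W$, and put

$$H=\sum_{i\in F}(W_i-p)\psi_i,\qquad\theta=\frac1{5K}.$$

The symbol $\mathbb E$ refers to $(X,\psi)$ with $W$ fixed. We have $\mathbb EH=0$ and $|H|\le M|F|$.

First consider a spread slack $v$. Define

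$$\mu_i=\frac{\mathbb E[v\psi_i]}{\mathbb Ev}\ge-1,\qquad c_i=\min\{\mu_i,1\},\qquad\Gamma=\sum_{i\in F}c_i\mu_i\ge|c|_2^2 .$$

These numbers do not depend on $W$. With $f=\sum c_i\psi_i$, Jensen's inequality gives

$$\Gamma^K=\left(\frac{\mathbb E[vf]}{\mathbb Ev}\right)^K\le\frac{\mathbb E[vf^K]}{\mathbb Ev}\le e^K\,\mathbb Ef^K .$$

By (b), $\Gamma\le e\max\{\sigma\sqrt\Gamma,\sigma^2\}$. Hence $\Gamma\le e^2\sigma^2$ and $p\Gamma\le8$.

For $t\ge-1$ we have $e^{-t}-1+t\le t\min\{t,1\}$. Taking the expectation over $W$, we obtain

$$\mathbb E_W\exp\Big(-\sum_i(W_i-p)\mu_i\Big)\le\exp\Big(p\sum_i(e^{-\mu_i}-1+\mu_i)\Big)\le e^{p\Gamma}\le e^8 .$$

By Markov's inequality, $\sum_i(W_i-p)\mu_i<-5K$ has probability at most $e^{8-5K}\le e^{-K}$. By (c) and a union bound, with probability at least $9/10$,

$$\mathbb E[(1+\theta H)v]\ge0\quad\text{for every spread slack }v. \tag{1}$$

Fix such a set $W$. A slack that is not spread satisfies

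$$\mathbb E[(1+\theta H)v]\ge-M|F|e^{-K}\max v\ge-\frac{\max v}{s}. \tag{2}$$

Now let $(\bar x,\bar y)=\mathbb E[(1+\theta H)(X',Y)]$. This is an affine combination of solutions of the system. It therefore satisfies the equations, and its slacks are the left-hand sides of (1) and (2).

For each inequality choose an outcome that maximizes its slack, and let $(x^*,y^*)$ be the average of the $s$ corresponding solutions. At this point each slack $v$ has value at least $(\max v)/s$. Thus the midpoint of $(\bar x,\bar y)$ and $(x^*,y^*)$ satisfies the whole system, and $x=(\bar x+x^*)/2$ belongs to $Q$.

Finally, (a) gives $\mathbb E[HX(W)]=(1-p)\pi|W|$. Since $x^*$ and $X'$ are nonnegative,

$$x(W)\ge\frac\theta2\,\mathbb E[HX'(W)]\ge\frac\theta2|W|\big((1-p)\pi-M|F|e^{-K}\big)\ge\frac{\theta\pi|W|}4 .$$

The last step uses $p\le1/4$ and (c). $\square$

## 5. The instances and their lifted cover inequalities

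Fix an integer $j\ge8$, and let $L$ be an integer that is sufficiently large in terms of $j$. Table 1 lists the parameters used in this section and the next. For large $L$ they satisfy $q\le1/2$ and $D<b\le b'\le L$.

**Table 1.** Parameters of the construction

| Parameter | Meaning |
|---|---|
| $\Delta=5j$ | allowed loss in expansion |
| $g=2\Delta j$ | order of the marginals to be preserved |
| $D=gj$ | number of predecessors of an upper item |
| $q=L^{-1/g}$ | density of the random solution |
| $M=q^{-D}=L^j$ | square root of the number of upper items |
| $p=L^{-j-4}$ | density of the random objective |
| $b=\lceil2qL\rceil$ | capacity |
| $b'=qL^{1+1/D}$ | enlarged capacity |

The item set is the disjoint union of three sets.

* The set $B$ consists of $L$ *lower* items of weight $1$.
* The set $F$ consists of $M^2=L^{2j}$ *upper* items of weight $0$. Each $i\in F$ has a set $R(i)\subseteq B$ of $D$ predecessors.
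* The set $C$ consists of one item $c_0$ of weight $D$ and $b+1-D$ items of weight $1$.

There are no other precedence relations. Since $a(C)=b+1$, the set $C$ is an MIC, and $|C|-1=b+1-D$.

**Lemma 5.1.** *The sets $R(i)$ can be chosen so that*

$$|R(U)|\ge(D-\Delta)|U|\quad\text{for all }U\subseteq F\text{ with }|U|\le\sqrt L, \tag{3}$$

*and so that a $p$-random subset $W$ of $F$ satisfies, with probability at least $9/10$,*

$$|R(U)|\ge|U|+D-1\quad\text{for all nonempty }U\subseteq W\text{ with }|R(U)|\le b'. \tag{4}$$

**Proof.** Choose the sets $R(i)$ independently and uniformly among the $D$-subsets of $B$. It suffices to show that (3) and (4) both hold with probability tending to $1$ over the joint choice of these sets and $W$.

For a fixed set of $u\le\sqrt L$ upper items, draw their $Du$ predecessors one at a time. Given the past, a draw repeats an earlier element with probability at most $Du/(L-D)\le2D/\sqrt L$. So (3) fails with probability at most

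$$\sum_{u\ge1}L^{2ju}\,2^{Du}\left(\frac{2D}{\sqrt L}\right)^{\Delta u}=\sum_{u\ge1}\big(2^D(2D)^\Delta L^{-j/2}\big)^u=o(1).$$

Suppose that (3) holds and (4) fails. After discarding items from a violating set, we obtain $u\ge2$ items of $W$ whose predecessors lie in a set of $u+D-2\le b'$ lower items. Since $D\ge2\Delta+1$, we have $(D-\Delta)u\ge u+D-1$. Hence (3) rules out $u<D$.

A random $D$-set lies in a given set of at most $b'$ lower items with probability at most $(b'/L)^D=L^{1-j}$. The remaining cases thus have probability at most

$$\sum_{u\ge D}(p|F|)^u\,L^{u+D-2}\,L^{(1-j)u}=\sum_{u\ge D}L^{D-2-2u}=o(1).\qquad\square$$

From now on, the sets $R(i)$ are fixed as in Lemma 5.1.

**Proposition 5.2.** *Suppose that $W$ satisfies* (4). *Lift the inequality of $C$ sequentially, first on $B$, then on $W$, and then on $F\setminus W$. The result is a facet-defining inequality of the form*

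$$x(C)+x(W)+\sum_{i\in F\setminus W}\alpha_ix_i\le|C|-1,\qquad\alpha_i\ge0. \tag{5}$$

**Proof.** We first show that $x(C)+x(W)\le|C|-1$ is valid. This is clear for an ideal with no item of $W$. A feasible ideal with $u\ge1$ items of $W$ has at least $u+D-1$ lower items by (4). It therefore has at most $b-u-D+1=|C|-1-u$ items of $C$.

Any lower item can be added to $C\setminus\{c_0\}$, so each lower item receives coefficient $0$.

Next let $i\in W$, and suppose that all earlier items of $W$ received coefficient $1$. The valid inequality above gives $\alpha_i\ge1$. Let $c_1\in C$ have weight $1$. The ideal $(C\setminus\{c_0,c_1\})\cup T(i)$ has weight $b$, which gives $\alpha_i\le1$. The remaining assertions were noted in Section 2. $\square$

## 6. The lower bound

We now construct the random vectors required by Lemma 4.1. Let $Z$ be a $q$-random subset of $B$, with indicator vector $z$. Let $X$ be the characteristic vector of the ideal

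$$Z\cup\{i\in F:R(i)\subseteq Z\}.$$

**Lemma 6.1.** *Put $\pi=4^{-D}/L$. For each $i\in F$ there is a function $\psi_i$ of $z|_{R(i)}$ such that $-1\le\psi_i\le M$ and $\mathbb E[\psi_iX_i]=\pi$, and such that $\mathbb E[\psi_iG]=0$ for every function $G$ of $z$ that depends on at most $g$ of the coordinates in $R(i)$.*

**Proof.** Regard functions of $z|_{R(i)}$ as functions on the subsets of $R(i)$. If such a function $G$ depends on at most $g$ coordinates, Möbius inversion gives

$$G(R(i))=\sum_{|J|\le g}\lambda_JG(J),\qquad\lambda_J=\sum_{J\subseteq J'\subseteq R(i),\ |J'|\le g}(-1)^{|J'\setminus J|}. \tag{6}$$

Here $|\lambda_J|\le2^D$. Define

$$\psi_i(R(i))=\pi q^{-D},\qquad\psi_i(J)=-\frac{\pi\lambda_J}{q^{|J|}(1-q)^{D-|J|}}\quad\text{for }|J|\le g,$$

and let $\psi_i$ vanish on all other subsets. The denominator is at least $q^g2^{-D}=2^{-D}/L$, so $|\psi_i(J)|\le1$ for $|J|\le g$. The bounds on $\psi_i$ and the equation $\mathbb E[\psi_iX_i]=\pi$ follow.

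Equation (6) says that $\mathbb E[\psi_iG]=0$. If $G$ also depends on coordinates outside $R(i)$, condition on those coordinates first. $\square$

By (3), two distinct upper items share at most $2\Delta\le g$ predecessors. Hence condition (a) of Lemma 4.1 holds. The next lemma gives condition (b).

**Lemma 6.2.** *Let $2\le K\le\sqrt L$ be even, and put $\sigma=L^2\sqrt M$. For all $c\in[-1,1]^F$,*

$$\Big\|\sum_{i\in F}c_i\psi_i\Big\|_K\le\max\{\sigma|c|_2,\sigma^2\}.$$

**Proof.** Expand the $K$th moment. Each term has the form

$$\prod_{i\in U}c_i^{t_i}\cdot\mathbb E\prod_{i\in U}\psi_i^{t_i},$$

where $t_i\ge1$ and $\sum_{i\in U}t_i=K$. Put $r=D|U|-|R(U)|$. By (3), $r\le\Delta K$. We use this in two ways.

First, call a predecessor *shared* if it belongs to $R(i)$ for at least two items $i\in U$. Shared predecessors account for at most $2r$ incidences, since $d\le2(d-1)$ for $d\ge2$. If $t_i=1$ and $i$ has at most $g$ shared predecessors, the term vanishes by Lemma 6.1. A nonzero term therefore has at most $2r/g\le K/j$ indices with $t_i=1$.

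Second,

$$\mathbb E\prod_{i\in U}|\psi_i|^{t_i}\le q^{-r}\prod_{i\in U}\mathbb E|\psi_i|^{t_i}. \tag{7}$$

To see this, write the product of expectations as a sum over assignments in which each $i\in U$ has its own independent copy of $z|_{R(i)}$. Keep only the assignments in which all copies of each coordinate agree. Each such assignment has $r$ more probability factors than the corresponding assignment on the left, and each factor is at least $q$. This proves (7).

Since $\psi_i\ge-1$ and $\mathbb E\psi_i=0$, we have $\mathbb E|\psi_i|\le2$. Thus $\mathbb E|\psi_i|^t\le2M^{t-1}$. Put $\Phi=\max\{\sqrt M|c|_2,M\}$. Then

$$\sum_{i\in F}|c_i|^t\,\mathbb E|\psi_i|^t\le
\begin{cases}2|c|_2^2M^{t-1}\le2\Phi^t&\text{if }t\ge2,\\ 2M^2\le2M\Phi&\text{if }t=1.\end{cases}$$

Group the terms according to the partition of the $K$ factors into classes of equal indices. There are at most $K^K$ partitions, and only those with at most $K/j$ singleton classes contribute. Hence the $K$th moment is at most

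$$K^K\,q^{-\Delta K}\,2^K\,M^{K/j}\,\Phi^K=\big(2K\,L^{1+1/(2j)}\,\Phi\big)^K\le(L^2\Phi)^K .$$

Finally, $L^2\Phi\le\max\{\sigma|c|_2,\sigma^2\}$. $\square$

**Theorem 6.3.** *For every $0<\varepsilon<1/2$ there are an integer $D$ and a number $\delta>0$ with the following property. For all sufficiently large $n$ there is an instance with at most $n$ items, no chain of three items, at most $D$ predecessors per item, and weights in $\{0,1,D\}$, such that every relaxation of size at most $\exp(n^{\varepsilon/20})$ contains a point $x$ satisfying both statements below.*

(i) *For some facet-defining, sequentially lifted MIC inequality $\alpha x\le\alpha_0$ with $\alpha\ge0$, the point satisfies $\alpha x\ge n^{1/2-\varepsilon}\alpha_0$. In particular, the gap is at least $n^{1/2-\varepsilon}$.*

(ii) *For some nonempty set $W$ of items, $x(W)\ge n^{1/2-\varepsilon}|I\cap W|$ for every ideal $I$ with $a(I)\le n^\delta b$.*

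**Proof.** Put $j=\lceil7/(2\varepsilon)\rceil$, so that $8\le j\le4/\varepsilon$. Take the instance of Section 5 with $L=\lfloor(n/2)^{1/(2j)}\rfloor$. It has at most $L^{2j}+2L\le n$ items, and $n=O(L^{2j})$. All implied constants below depend only on $j$.

Add the inequalities $x\ge0$ to the given relaxation. Since $n^{\varepsilon/20}=O(L^{2/5})$, the resulting size $s$ is at most $e^{\sqrt L/2}$. Let $K$ be the largest even integer not exceeding $\sqrt L$. By the Chernoff bound,

$$\Pr[X\notin P]=\Pr[|Z|>b]\le e^{-qL/3}\le e^{-K}.$$

Also, $10M|F|/\pi$ is polynomial in $L$. Thus condition (c) of Lemma 4.1 holds. Conditions (a) and (b) were proved above, and $p=\sigma^{-2}$.

The expected cardinality of $W$ is $L^{j-4}$, so $|W|\ge L^{j-4}/2$ with probability tending to $1$. Hence some set $W$ satisfies this bound, condition (4), and the conclusion of Lemma 4.1. The resulting point $x\ge0$ has

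$$x(W)\ge\frac{4^{-D}}{40}\,L^{j-11/2}.$$

Since $n^{1/2-\varepsilon}=O(L^{j-7})$, for large $n$ we obtain

$$x(W)>n^{1/2-\varepsilon}L. \tag{8}$$

At $x$, the left-hand side of (5) is at least $x(W)$, while the right-hand side is at most $L$. This proves (i).

For (ii), put $\delta=1/(3jD)$. Then $n^\delta\le L^{1/D}/3\le b'/b$ for large $n$. By (4), an ideal of weight at most $b'$ contains at most $b'\le L$ items of $W$. Now apply (8). $\square$

**Corollary 6.4.** *Fix $0<\varepsilon<1/2$. Let $s(n)$ be the least number such that every instance with at most $n$ items has a relaxation of size at most $s(n)$ and gap at most $n^{1/2-\varepsilon}$. For all sufficiently large $n$,*

$$\exp(n^{\varepsilon/20})\le s(n)\le\exp(n^{3\varepsilon}).$$

**Proof.** The lower bound follows from Theorem 6.3, since (8) is strict. The upper bound is Proposition 3.2 with $h=\lceil9n^{2\varepsilon}\rceil$. $\square$

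## 7. The quadratic case

Let $2\le k\le m$. Take as items the vertices and edges of the complete graph on $m$ vertices. Each vertex has weight $1$, each edge has weight $0$ and is preceded by its two ends, and the capacity is $k$. Denote the polytope by $P_{m,k}$. This is the linearized quadratic knapsack problem with unit weights. Maximizing $x(W)$ for an edge set $W$ is the densest $k$-subgraph problem.

We first record an upper bound obtained by standard rounding.

**Proposition 7.1.** *The linear programming relaxation of* (PK) *for $P_{m,k}$, together with the inequality $\sum_{uv}x_{uv}\le\binom k2$, has gap at most $1+\min\{k,32m/k\}$.*

**Proof.** Let $x$ be feasible, let $w\ge0$, and let $\mathrm{OPT}$ be the integer optimum. The vertex terms of $wx$ sum to at most $\mathrm{OPT}$.

The numbers $x_{uv}/k$ lie in $[0,1]$ and sum to at most $\lfloor k/2\rfloor$. Any $\lfloor k/2\rfloor$ edges fit in the knapsack. So the edge terms sum to at most $k\,\mathrm{OPT}$.

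For the other bound, select each vertex $u$ independently with probability $\frac14\sqrt{x_uk/m}$, and discard the selection if it has more than $k$ vertices. By the Cauchy–Schwarz inequality, the probabilities sum to at most $k/4$. Both ends of $uv$ are selected with probability at least $x_{uv}k/(16m)$. Given this event, Markov's inequality shows that the selection is discarded with probability at most $k/(4(k-1))\le1/2$. So the edge terms sum to at most $(32m/k)\,\mathrm{OPT}$. $\square$

**Theorem 7.2.** *There is an absolute constant $\kappa>0$ such that, for all $2\le k\le m$, every relaxation of $P_{m,k}$ of size $s\ge1$ has gap at least*

$$\kappa\,\frac{\min\{k,m/k\}}{\ln^6(sm)} .$$

**Proof.** Let $K$ be the least even integer with $e^K\ge10sm^4$, so that $K=O(\ln(sm))$. Every gap is at least $1$, so we may assume $\min\{k,m/k\}\ge32K^4$.

Split the vertices into two parts $V_1,V_2$ whose sizes differ by at most one. Let $F$ be the set of edges between the parts, so that $m^2/5\le|F|\le m^2/4$. Put $q=k/(2m)$. Let $Z$ be a $q$-random vertex set with indicator vector $z$, and let $X$ be the characteristic vector of $Z$ together with the edges it spans. Define

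$$\xi_u=z_u-q,\qquad\psi_{uv}=\xi_u\xi_v/q\quad(uv\in F).$$

Condition (a) of Lemma 4.1 holds with $M=1/q\le m$ and $\pi=q(1-q)^2\ge q/4$. Condition (c) holds because $\Pr[|Z|>k]\le e^{-k/6}\le e^{-K}$ and $M|F|/\pi\le m^4$.

To verify (b), note that $\mathbb E\xi_u=0$ and $\mathbb E|\xi_u|^t\le q$ for $t\ge2$. Expand the $K$th moment of a linear form by partitions, as in Lemma 6.2. Only partitions without singleton classes contribute, so every fixed vector $d$ satisfies

$$\Big\|\sum_ud_u\xi_u\Big\|_K\le K\max\{\sqrt q\,|d|_2,\ |d|_\infty\}. \tag{9}$$

Given $c\in[-1,1]^F$, put $d_u=\sum_{v\in V_2}c_{uv}\xi_v$ for $u\in V_1$. By Minkowski's inequality and (9),

$$\big\|\,|d|_2\big\|_K\le\Big(\sum_u\|d_u\|_K^2\Big)^{1/2}\le K|c|_2 .$$

Again by (9),

$$\big\|\,|d|_\infty\big\|_K\le m^{1/K}\max_u\|d_u\|_K\le2K\max\{\sqrt q\,|c|_2,1\}.$$

Now condition on $z|_{V_2}$ and apply (9) to $\sum_{u\in V_1}d_u\xi_u$. This yields

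$$\Big\|\sum_{uv\in F}c_{uv}\psi_{uv}\Big\|_K\le\frac{3K^2}{q}\max\{\sqrt q\,|c|_2,1\}.$$

Hence (b) holds with $\sigma=4K^2/\sqrt q$.

Let $W$ be a $p$-random subset of $F$, where $p=\min\{\sigma^{-2},1/k\}$. Then

$$mp\ge\frac{\min\{k,m/k\}}{32K^4}\ge1. \tag{10}$$

By Chebyshev's inequality, $|W|\ge pm^2/10$ with probability at least $1-20/m\ge9/10$.

The number of edges of $W$ in a fixed $k$-set is binomial with mean at most $k$. It exceeds $kK$ with probability at most $e^{(e-1)k-kK}$. There are at most $m^k$ such sets, and $K\ge4\ln m$. So with probability at least $9/10$, the integer optimum for the objective $x(W)$ is at most $kK$.

Some set $W$ satisfies both bounds and the conclusion of Lemma 4.1. The relaxation then contains a point with

$$x(W)\ge\frac q4\cdot\frac{pm^2}{10}\cdot\frac1{20K}=\frac{kmp}{1600K}.$$

The gap is at least $mp/(1600K^2)$, and (10) completes the proof. $\square$

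For $k=\lceil\sqrt m\rceil$, every relaxation of size $\exp(m^{o(1)})$ thus has gap at least $m^{1/2-o(1)}$, already for objectives given by unweighted graphs. In contrast, Bhaskara et al. [4] approximate this problem within $O(m^{1/4+\varepsilon})$ in polynomial time for every fixed $\varepsilon>0$. The linear programs in [4, 13] have constraints that depend on the input graph. Theorem 7.2 shows that a polynomial-size linear program cannot reach that ratio without such dependence.

## 8. Concluding remarks

We have shown that the best worst-case gap of objective-independent linear relaxations of (PK) with polynomially many inequalities is $n^{1/2-o(1)}$. The results also separate the two lifting steps considered in [20]. For polynomially bounded weights, one polynomial-size system implies all inequalities of Procedure A. Once the other variables are lifted exactly, no system of size $\exp(n^{o(1)})$ implies the resulting facets in general, even within a factor $n^{1/2-\varepsilon}$.

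The theorems limit every family of cuts that is implied by a small relaxation, however many cuts the family contains. They do not bound the number of cuts needed for a single objective. They also do not cover semidefinite relaxations, or the version of (PK) in which the lost profit is minimized. We leave these cases open, together with the exact constant in the exponent of Corollary 6.4.
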